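# The Complexity of the k-th Smallest Cut Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing the $k$ smallest *distinct* cut values of a capacitated graph with $n$ nodes. An $n^{O(k)}$ algorithm has been known since 1992. For $s$-$t$ cuts, directed or undirected, and for global cuts in digraphs we show that the exponent must grow linearly in $k$ unless the Exponential Time Hypothesis (ETH) fails.

Our main result is that global cuts in undirected graphs behave differently. For arbitrary positive integer capacities their $k$ smallest values can be computed deterministically in time $g(k)\,n^{O(\sqrt k)}$, for a computable function $g$. Under ETH the exponent cannot be lowered to $O(k^{1/2-\varepsilon})$ for any $\varepsilon>0$. We also show that for fixed $k$ a connected undirected graph has $O(n^{2k})$ cuts attaining its $k$ smallest values, which is tight.

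**Keywords:** minimum cut; suboptimal cuts; parameterized complexity; conflict graph

## 1 Introduction

The cuts of a network can be ranked in two ways.

- One may list the cuts themselves by increasing capacity. This is possible with polynomial delay, but the list may begin with exponentially many cuts of equal capacity.
- One may list the distinct capacities that occur. This is the subject of the present paper.

Pferschy and Schauer [18, Remark 1] meet the second task in their study of maximum flows under disjunctive constraints, where they ask for the second smallest $s$-$t$ cut value. That case, and indeed every fixed rank $k$, is polynomial by work of Vazirani and Yannakakis [20]. We ask how the degree of the polynomial has to depend on $k$.

Let $G=(N,E)$ be a connected graph or digraph with $n$ nodes and positive integer capacities $w$. For disjoint $X,Y\subseteq N$ let $w(X,Y)$ be the total capacity from $X$ to $Y$, and put $f(S)=w(S,N\setminus S)$. We consider two problems.

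**(STCV)** Given $G$, nodes $s,t$ and an integer $k$, find the $k$ smallest distinct values $f(S)$ with $s\in S$ and $t\notin S$.

**(GCV)** Given an undirected graph $G$ and an integer $k$, find the $k$ smallest distinct values $\lambda_1<\dots<\lambda_k$ of $f(S)$ with $\emptyset\ne S\ne N$.

If fewer than $k$ values exist, all of them are to be reported. Running times omit a factor polynomial in the encoding length of the capacities. The letter $g$ denotes a computable function, which may change from one use to the next.

**Definition 1** *In an undirected graph let $\kappa(u,v)$ be the minimum capacity of a cut separating $u$ from $v$. For $\theta>0$, the $\theta$-classes are the equivalence classes of the relation "$u=v$ or $\kappa(u,v)\ge\theta$". A set $S$ splits a class if it contains some but not all of its nodes.*

We will use a *Gomory–Hu tree* [11]. This is a tree $T$ on $N$ in which the weight of an edge $e$ is the capacity of the cut given by the components of $T-e$, and $\kappa(u,v)$ is the least weight on the $u$-$v$ path. The tree path between the ends of any graph edge leaving a set $Z$ must leave $Z$. Hence

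$$f(Z)\ \le\ \text{total weight of the edges of $T$ leaving } Z. \tag{1}$$

In Section 2 we encode a conflict graph in the small $s$-$t$ cut values of a network. Under ETH this excludes time $g(k)n^{o(k)}$ for *STCV*.

Sections 3 and 4 show that *GCV* can be solved in time $g(k)n^{O(\sqrt k)}$. The square root arises as follows. Parts of the graph with connectivity $\Omega(\lambda_k/\sqrt k)$ can be handled by trying $n^{O(\sqrt k)}$ possibilities. The cuts between these parts are so cheap that about $\sqrt k$ of them can be combined without exceeding $\lambda_k$. Two unrelated kinds of cheap cuts, both plentiful, would then generate more than $k$ values. This forces the rest of the graph into one of two tractable forms.

Section 5 shows that, under ETH, the power $1/2$ in the exponent is optimal. Section 6 bounds the number of cuts of value at most $\lambda_k$.

### 1.1 Related Literature

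The ranking of individual cuts is treated in [13] and [20]. For distinct values, Vazirani and Yannakakis [20] use $O(n^{2(k-1)})$ maximum flow computations, and they observe that the problem is NP-hard when $k$ is unrestricted. Baswana, Bhanja and Roy [2] give faster algorithms for $k=2$. Mizutani [17] finds the $k$-th smallest value of any submodular function with $n^{O(k)}$ minimizations. We know of no earlier algorithm for *GCV* whose exponent is sublinear in $k$.

For undirected graphs, [20] bounds the number of cuts of value $\lambda_k$ by $O(n^{3k-1})$ (see the discussion in [14]). The bounds of Karger and Stein [14] and of Cong and Xu [8] depend on the ratio of a cut value to $\lambda_1$. This ratio is not bounded in terms of $k$.

Some of our tools are borrowed. The dynamic program in Section 4.2 adapts the method of [6, 9]. The combination of subspace designs with a Brascamp–Lieb inequality in Section 5.1 is due to Brakensiek, Chen, Dhar and Zhang [3]. Equalizing degrees so that cuts count induced edges, as in Section 5.2, is a standard device (cf. [10]).

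## 2 *STCV* is W[1]-hard

Like the hardness proof for flows with conflicts in [18], our reduction starts from the independent set problem. Given a graph $\Gamma$ on $\{1,\dots,\nu\}$ and $k\le\nu$, it asks for $k$ pairwise nonadjacent vertices. This problem is W[1]-hard, and under ETH it has no $g(k)\nu^{o(k)}$ algorithm [4].

### 2.1 The Digraph $G_{STCV}$

Take nodes $s,t$ and inner nodes $u_i,v_i$ for $i=1,\dots,\nu$. Introduce the following arcs:

- $(u_i,v_i)$ with capacity 1, for every $i$;
- *conflict arcs* $(u_i,v_j)$ and $(u_j,v_i)$ with capacity $\nu+1$, for every edge $ij$ of $\Gamma$;
- $(s,x)$ and $(x,t)$ with capacity 1, for every inner node $x$.

The last group contributes exactly $2\nu$ to every $s$-$t$ cut.

**Theorem 1** *STCV is W[1]-hard with parameter $k$, and under ETH it has no $g(k)n^{o(k)}$ algorithm. This holds for acyclic digraphs and for undirected graphs. It also holds for the $k$ smallest global cut values of a digraph.*

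**Proof.** We claim that

$$\text{the $(k+1)$-th smallest value is } 2\nu+k \iff \Gamma \text{ has an independent set of size } k.$$

"$\Leftarrow$": For an independent set $I$ take $S=\{s\}\cup\{u_i:i\in I\}\cup\{v_j:j\notin I\}$. No conflict arc leaves $S$, so $f(S)=2\nu+|I|$. Thus all of $2\nu,\dots,2\nu+k$ occur, and no smaller value does.

"$\Rightarrow$": If $f(S)=2\nu+k$, no conflict arc leaves $S$. The set $I=\{i:u_i\in S,\ v_i\notin S\}$ is then independent and has size $k$.

For undirected graphs, replace each arc $(x,y)$ of capacity $c$ between inner nodes by edges $xy$, $sy$, $xt$ of capacity $c$. These contribute $3c$ if $x\in S$ and $y\notin S$, and $c$ otherwise. Make the remaining arcs undirected. The cut values change by a known increasing affine map.

For global cuts in digraphs, add arcs of capacity $3\nu+1$ from every other node to $s$ and from $t$ to every other node. None of them leaves an $s$-$t$ cut, while one of them leaves any other nonempty proper set. $\square$

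## 3 Graphs with Few Small Cut Values

From now on all graphs are undirected. Put

$$K=k+1,\qquad L=\lceil\sqrt{2k}\,\rceil,\qquad J=32L^3+1 .$$

In this section $H$ is a connected graph with cut function $f$, and $\tau>0$ is a number such that

- **(A1)** $f$ takes at most $k$ values in $(0,\tau]$;
- **(A2)** $\kappa(u,v)\le\Theta:=\tau/(8L)$ for all $u\neq v$.

We will show that after deleting a bounded number of nodes, either all capacities are large or the capacities have product form.

### 3.1 Quadratic Polynomials with Few Values

**Lemma 1** *Let $a,b>0$ and $p,q,r\ge0$ satisfy $p,r\le a/(32L^3)$ and $q,r\le b/(32L^3)$. Suppose that*

$$F(i,j)=ai+bj-p\,i(i-1)-q\,j(j-1)-2r\,ij$$

*takes at most $K$ values on $\{0,\dots,L\}^2$. Then there is a fraction $\rho$ with numerator and denominator in $\{1,\dots,L\}$ such that $r=p\rho$ and $b=(a+p)\rho-p\rho^2$.*

**Proof.** We have $F(i,j)-F(i',j')=(i-i')A+(j-j')B$, where

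$$A=a-p(i+i'-1)-r(j+j'),\qquad B=b-q(j+j'-1)-r(i+i').$$

Both $A/a$ and $B/b$ lie within $\eta=1/(8L^2)$ of 1. If two distinct grid points have the same value, then $(i-i')/(j'-j)=B/A$ is a fraction with numerator and denominator in $\{1,\dots,L\}$. Such a pair exists because $(L+1)^2>K$.

The fractions arising from two pairs differ by a factor of at most $\big(\frac{1+\eta}{1-\eta}\big)^2<1+L^{-2}$. Distinct fractions of this kind differ by a factor of at least $1+L^{-2}$. So all pairs give the same fraction $\rho$, and the grid points with any given value lie on one line $i+\rho j=\text{const}$.

The derivative of $F$ along these lines is the affine function

$$\rho\,(a+p-2pi-2rj)-(b+q-2qj-2ri).$$

If a value is taken three times, then $F$ is constant on the corresponding line, and the derivative vanishes there. Suppose the derivative is not identically zero. Then at most one value is taken more than twice, and it is taken at most $L+1$ times. This gives $(L+1)^2\le L+1+2k$, contradicting $L^2\ge2k$.

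Hence all coefficients of the derivative vanish: $r=\rho p$, $q=\rho r$ and $b=\rho(a+p)-q$. $\square$

### 3.2 Removing the Exceptional Nodes

Let $T$ be a Gomory–Hu tree of $H$. Call a nonempty node set *simple* if at most four edges of $T$ leave it. There are $O(n^4)$ simple sets, and each has value at most $4\Theta$ by (1) and (A2).

At least half of the nodes have degree at most two in $T$, and these satisfy $f(\{x\})\le2\Theta$. By (A1), single nodes and pairs of nodes of this kind have at most $K$ different values. We apply the pigeonhole principle and Ramsey's theorem. Unless the size of $H$ is bounded by a function of $k$, we find a set $X$ of $K^2J$ such nodes and numbers $a>0$, $p\ge0$ with

$$f(\{x\})=a,\qquad w(x,x')=p\qquad\text{for all distinct }x,x'\in X .$$

Since $(|X|-1)p\le a$, we have $p\le a/(32L^3)$. In particular

$$\varphi(z)=(a+p)z-pz^2$$

is strictly increasing on $[0,L]$.

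The *signature* of a simple set $Z$ disjoint from $X$ is the vector consisting of $f(Z)$ and all $f(Z\cup\{x\})$, $x\in X$. Its entries are at most $6\Theta\le\tau$, so there are at most $K^{|X|+1}$ signatures. The signature determines every $w(Z,x)$. For fixed $Z$, the numbers $w(Z,x)$ take at most $K$ values.

Let $R$ be such that every $K$-colouring of the pairs of an $R$-set has a monochromatic $J$-set. Call a signature *rare* if there are no $R$ pairwise disjoint sets having it. Alon [1] proved that a family of subgraphs of a tree, each with at most $d$ components and with at most $\mu$ pairwise disjoint members, can be hit by $2d^2\mu$ nodes. Our sets have at most four components in $T$. Thus the sets of a rare signature can be hit by $32R$ nodes.

A hitting set within a factor 4 of the optimum can be found in polynomial time. Solve the LP relaxation, and choose in each set a component of LP weight at least $1/4$. For subtrees of a tree, the bottom-up greedy algorithm finds a hitting set together with equally many disjoint subtrees. Its size is therefore at most four times the LP value.

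Do this for every signature. Let $U_0$ be the union of $X$ and all resulting hitting sets of size at most $128R$. Then $|U_0|$ is bounded in terms of $k$. Call a set *regular* if it is simple and disjoint from $U_0$. The signature of a regular set is not rare.

**Lemma 2** *For every regular set $Z$ there is a unique fraction $\rho(Z)$, with numerator and denominator in $\{1,\dots,L\}$, such that $f(Z)=\varphi(\rho(Z))$. If $p>0$, the sets $P,Q$ are disjoint, and $P$, $Q$, $P\cup Q$ are regular, then*

$$\rho(P\cup Q)=\rho(P)+\rho(Q),\qquad w(P,Q)=p\,\rho(P)\rho(Q). \tag{2}$$

**Proof.** Let $I\subseteq X$ be any set of $J$ nodes on which $w(Z,x)$ has a constant value $r$. Such a set exists by the pigeonhole principle. Put $b=f(Z)>0$.

There are $R$ disjoint sets with the signature of $Z$. The union of two of them has value at most $8\Theta\le\tau$. Hence some $J$ of them, say $Z_1,\dots,Z_J$, have the same capacity $q$ between any two.

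Counting the capacity leaving $Z_1$ gives $(J-1)q\le b$ and $Jr\le b$. Counting the capacity leaving a node of $I$ gives $Jr\le a$. For $i,j\le L$, the union of $i$ nodes of $I$ and $j$ of the sets $Z_1,\dots,Z_J$ has value $F(i,j)\le 6L\Theta\le\tau$. By (A1), Lemma 1 applies and yields

$$f(Z)=\varphi(\rho),\qquad r=p\rho .$$

Since $\varphi$ is increasing on $[0,L]$, the fraction $\rho=\rho(Z)$ is unique and does not depend on $I$.

As $|X|=K^2J$, we can choose $I$ so that both $w(P,x)$ and $w(Q,x)$ are constant on it. Then $p\rho(P\cup Q)=p\rho(P)+p\rho(Q)$, which gives the first identity. The second follows from $2w(P,Q)=f(P)+f(Q)-f(P\cup Q)$. $\square$

### 3.3 Recovering the Capacities

Let $T_0$ be the smallest subtree of $T$ containing $U_0$. Let $U$ consist of $U_0$ and the nodes of degree at least three in $T_0$, so that $|U|\le2|U_0|$.

Delete the edges of $T_0$ from $T$. Each remaining component contains exactly one node of $T_0$, at which we root it. For $v\notin U$ let $P_v$ consist of $v$ and its descendants in this forest. The set $P_v$ avoids $U$, and at most two edges of $T$ leave it.

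Any two of these sets are disjoint or nested. The sets themselves, the union of two disjoint ones and the difference of two properly nested ones are all regular. Their incidence vectors satisfy

$$\mathbf 1_{\{v\}}=\mathbf 1_{P_v}-\sum_{v'\text{ child of }v}\mathbf 1_{P_{v'}} . \tag{3}$$

Consider the bilinear form $B(x,y)=\sum_{uv\in E(H)}w(u,v)(x_u-x_v)(y_u-y_v)$, and identify sets with their incidence vectors. Then

$$B(P,Q)=\begin{cases}-w(P,Q)&\text{if }P\cap Q=\emptyset,\\ f(Q)-w(P\setminus Q,Q)&\text{if }Q\subseteq P.\end{cases} \tag{4}$$

*Case 1.* $p=0$.

By Lemma 2, the value of every regular set is an integer multiple of $a/L!$. By (4), every $B(P_u,P_v)$ is then an integer multiple of $a/(2\,L!)$. By (3), so is $w(u,v)=-B(\{u\},\{v\})$ for distinct $u,v\notin U$.

Subsets of $X$ have the values $a,2a,\dots,Ka$, so (A1) gives $Ka>\tau$. Every edge of $H-U$ therefore has capacity at least $\tau/(2K\,L!)$.

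*Case 2.* $p>0$.

For $v\notin U$ put $z_v=\rho(P_v)-\sum_{v'\text{ child of }v}\rho(P_{v'})$, so that $\sum_{u\in P_v}z_u=\rho(P_v)$. For vectors supported outside $U$ define

$$B'(x,y)=(a+p)\sum_v z_vx_vy_v-p\Big(\sum_v z_vx_v\Big)\Big(\sum_v z_vy_v\Big).$$

Let $P,Q$ be two of the sets $P_v$. If they are disjoint, (2) and (4) give $B(P,Q)=-p\rho(P)\rho(Q)=B'(P,Q)$. If $Q\subseteq P$, they give

$$B(P,Q)=\varphi(\rho(Q))-p\big(\rho(P)-\rho(Q)\big)\rho(Q)=(a+p)\rho(Q)-p\rho(P)\rho(Q)=B'(P,Q).$$

By (3) the two forms agree on all vectors supported outside $U$. Thus $w(u,v)=pz_uz_v$ for distinct $u,v\notin U$, and $f(\{v\})=\varphi(z_v)$.

Since $H$ is connected, $\varphi(z_v)>0$, and so $z_v>0$. It follows that $z_v\le\rho(P_v)\le L$. Hence $L!\,z_v$ is a positive integer of size at most $L\cdot L!$.

We rescale the $z_v$ by $L!$. If $H$ was too small to provide $X$, we let $U$ be its whole node set. All steps were constructive, and we have proved the following.

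**Theorem 2** *There is a computable integer function $h=h(k)$ with the following property. Given a connected graph $H$ and $\tau>0$ satisfying (A1) and (A2), one can find in time $g(k)n^{O(1)}$ a set $U$ of at most $h$ nodes such that one of the following holds.*

*(a) Every edge of $H-U$ has capacity at least $\tau/h$.*

*(b) We have $w(u,v)=\gamma z_uz_v$ for all distinct $u,v\notin U$, where $\gamma>0$ and the integers $z_v\in\{1,\dots,h\}$ are also computed.* $\square$

## 4 *GCV* is Solvable with Exponent $O(\sqrt k)$

### 4.1 Splitting the Highly Connected Classes

**Lemma 3** *Let $\theta>0$ and let $\ell$ be a positive integer. In time $n^{O(\ell)}$ one can list pairs $(A,B)$ of disjoint node sets, with $A\cup B$ a union of $3\theta$-classes, such that the following holds. For every $S$ with $f(S)\le\ell\theta$, some listed pair has $A\subseteq S$ and $B\cap S=\emptyset$, and $A\cup B$ contains all $3\theta$-classes split by $S$.*

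**Proof.** Call a $\theta$-class *active* if it contains a $3\theta$-class split by $S$. We first show that there are at most $\ell$ active classes.

Suppose there are $j\geq1$ of them. The $\theta$-classes are the components of a Gomory–Hu tree after its edges of weight below $\theta$ are deleted. Deleting only $j-1$ suitable edges of this kind gives parts $Z_1,\dots,Z_j$, each containing one active class. By (1), $\sum_i f(Z_i)\le2j\theta$. The set $S\cap Z_i$ splits a $3\theta$-class, so

$$3\theta\le f(S\cap Z_i)\le f(Z_i)+w(S\cap Z_i,\,Z_i\setminus S).$$

Summing gives $3j\theta\le2j\theta+f(S)$, and thus $j\le\ell$.

For every union $Y$ of at most $\ell$ $\theta$-classes we now list all pairs $(Y\cap S,Y\setminus S)$ with $f(S)\le\ell\theta$. To bound their number, let $W\subseteq Y$ be *shattered*, meaning that every subset of $W$ equals $W\cap S$ for some such $S$.

The theorem of Lovász [15] and Cherkassky [5] provides a feasible fractional multiflow between pairs of nodes of $W$ of total value $\frac12\sum_{x\in W}\kappa_x$. Here $\kappa_x$ is the least capacity of a cut separating $x$ from $W\setminus\{x\}$. All but at most $\ell$ nodes of $W$ share their $\theta$-class with another node of $W$. So the multiflow has value at least $\theta(|W|-\ell)/2$.

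Some bipartition of $W$ separates the ends of at least half of this flow, since a random one does so in expectation. As $W$ is shattered, we get $\theta(|W|-\ell)/4\le\ell\theta$, that is, $|W|\le5\ell$. By the Sauer–Shelah lemma [19], there are at most $(n+1)^{5\ell}$ pairs for each $Y$.

To generate them, assign the nodes of $Y$ one at a time. Keep a partial assignment only if it extends to a set of value at most $\ell\theta$, which one minimum cut computation decides. No stage has more assignments than the last. $\square$

### 4.2 Two Labelling Problems

Let a capacitated graph on a node set $W$ be given, with node costs $c_v(0),c_v(1)$. A labelling $y\in\{0,1\}^W$ has cost

$$\sum_{v}c_v(y_v)+\sum_{uv}w(u,v)\,|y_u-y_v| .$$

Call $y$ *low* if its cost is among the $K$ smallest distinct costs.

The algorithms below build sets of attainable costs by unions and by sums $C+C'=\{x+x':x\in C,\ x'\in C'\}$. The $K$ smallest elements of a union or sum depend only on the $K$ smallest elements of the operands. We may therefore truncate every intermediate set to its $K$ smallest elements, each stored with a witness. If the untruncated final set contains the cost of a low labelling, so does the truncated one.

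**Lemma 4** *If $w(u,v)=\gamma z_uz_v$ for all $u\neq v$, with given $z_v\in\{1,\dots,h\}$, then the costs of all low labellings can be found in time polynomial in $n$, $h$ and $K$.*

**Proof.** The edges contribute $\gamma\zeta(\sum_vz_v-\zeta)$, where $\zeta=\sum_vz_vy_v\in\{0,\dots,hn\}$. Process the nodes in order as for the knapsack problem, keeping the attainable sums of node costs for each partial value of $\zeta$. Finally add the edge contribution and take the union over $\zeta$. $\square$

**Lemma 5** *Given an integer $b\ge2$, one can compute in time $g(b)(nK)^{O(1)}$ a set of attainable costs that contains the cost of every low labelling cutting at most $b$ edges.*

**Proof.** By [9, Theorem 1.2] we can compute in time $g(b)n^{O(1)}$ a rooted tree decomposition with the properties below. For a tree node $i$, let $\beta_i$ be its bag and $\sigma_i$ the intersection of $\beta_i$ with the parent bag (empty at the root). Let $V_i$ be the union of the bags in the subtree at $i$.

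- We have $|\sigma_i|\le b$.
- A labelling cutting at most $b$ edges uses one of the two labels on at most $b$ nodes of $\beta_i$.
- If $\sigma_i\ne\emptyset$, then $V_i\setminus\sigma_i$ induces a connected subgraph whose neighbourhood is $\sigma_i$.

Charge each node cost and each edge to one bag containing it. For every labelling $x$ of $\sigma_i$ we construct, bottom-up, a set $C(i,x)$ with two properties.

(i) Each element is the cost charged to the subtree at $i$ under some labelling of $V_i$ extending $x$.

(ii) The set contains this cost for every labelling of $W$ that extends $x$ and cuts at most $b$ edges.

A *term* at $i$ has a scope contained in $\beta_i$, and a table assigning a set of numbers to each labelling of the scope. The node costs and edges charged to $i$ are terms with one-element entries. Each child $i'$ gives a term with scope $\sigma_{i'}$ and table $C(i',\cdot)$. A last term has scope $\sigma_i$, with entry $\{0\}$ at $x$ and $\emptyset$ elsewhere.

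By [6] (see [9, Lemma 2.1]) we can construct in time $g(b)n^{O(1)}$ a family of subsets $Q\subseteq\beta_i$ with the following property. For any disjoint $Y,Y'\subseteq\beta_i$ with $|Y|\le b$ and $|Y'|\le(2b+1)b$, some $Q$ contains $Y$ and avoids $Y'$.

For such a $Q$, join two of its nodes if they share a scope, and call the resulting components *blocks*. For $e\in\{0,1\}$ consider the labellings of $\beta_i$ that equal $e$ outside $Q$ and are constant on each block. Each of them gives a sum of table entries. Let $C(i,x)$ be the union of these sums over all such labellings and all $e,Q$. Then (i) holds.

Every scope meets at most one block. For fixed $e$ and $Q$, the union is therefore the sum of the entries whose scopes miss $Q$, plus, for each block, the union of the two sums given by its two labels. This takes polynomially many operations.

For (ii), let $y$ extend $x$ and cut at most $b$ edges. Choose $e$ so that $Y=\{v\in\beta_i:y_v\ne e\}$ has at most $b$ nodes. If $y$ is not constant on $\sigma_{i'}$ for a child $i'$, then it cuts an edge with an end in $V_{i'}\setminus\sigma_{i'}$. These edges are different for different children. Hence $y$ is nonconstant on at most $2b+1$ scopes: $b$ edges, $b$ child scopes and $\sigma_i$.

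Let $Y'$ be the union of these scopes minus $Y$, and take $Q\supseteq Y$ avoiding $Y'$. No scope meets both $Y$ and $Q\setminus Y$, so $Y$ is a union of blocks. The restriction of $y$ to $\beta_i$ is thus among the labellings considered, and (ii) follows by induction.

We output the truncated set at the root. $\square$

### 4.3 The Algorithm

Perform the following steps for every $\tau=2^iw(e)$ with $e\in E$ and integer $0\le i\le\log_2|E|$. Put $\theta=\tau/(24L)$ and $\ell=48L$.

1. Contract every $3\theta$-class of $G$ to obtain a graph $H$.
2. Run the algorithm of Theorem 2 on $H$ and $\tau$. Discard $\tau$ if it fails to return a set $U$ of at most $h$ nodes satisfying (a) or (b) within its time bound.
3. For every pair $(A,B)$ of Lemma 3, distribute the nodes of $U$ lying outside $A\cup B$ to the two sides in all possible ways. This gives at most $2^h$ pairs $(A',B')$ for each $(A,B)$.
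4. For each $(A',B')$, let $W$ be the set of remaining nodes of $H$. Put $c_v(1)=w(v,B')$ and $c_v(0)=w(v,A')$. Apply Lemma 5 with $b=2h$ to $H[W]$ in case (a), and Lemma 4 in case (b).

A labelling $y$ in Step 4 describes the set $S\subseteq N$ formed by $A'$ and the classes labelled 1. Its value is $f(S)=w(A',B')+\text{cost}(y)$. We collect all values found and report the $k$ smallest positive ones. Each of them is a cut value of $G$.

It remains to show that every $\lambda_j$ with $j\le k$ is found. Let $f(S)=\lambda_j$, and let $e$ be a heaviest edge of this cut. Since $w(e)\le\lambda_j\le|E|\,w(e)$, some $\tau$ on our list satisfies

$$\tau\le\lambda_j<2\tau=\ell\theta .$$

For this $\tau$ condition (A1) holds, since cuts of $H$ are cuts of $G$. Two different $3\theta$-classes are separated by a cut of value below $3\theta=\tau/(8L)$, and such a cut splits no class. So (A2) holds as well, and Step 2 succeeds.

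By Lemma 3, some pair $(A',B')$ agrees with $S$ and covers all classes split by $S$. Then $S$ is described by a labelling of $W$. This labelling is low, because at most $k$ values of $f$, including 0, are smaller than $\lambda_j$. In case (a) it cuts fewer than $2h$ edges, since $f(S)<2\tau$. In both cases Step 4 finds $\lambda_j$.

Step 3 produces $2^hn^{O(L)}$ pairs, and each is processed in time $g(k)n^{O(1)}$.

**Theorem 3** *For connected undirected graphs with positive integer capacities, GCV can be solved deterministically in time $g(k)\,n^{O(\sqrt k)}$. A cut attaining each reported value is found within the same time.* $\square$

## 5 The Square Root is Optimal under ETH

A direct reduction from the clique problem spends about $j^3$ cut values on a clique of size $j$, and so gives only the exponent $k^{1/3}$. We need a graph in which small node sets span few edges, and whose densest sets still encode a hard problem.

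Write $[c]=\{1,\dots,c\}$. In the *$d$-dimensional grid problem* there is a variable for every point of $[c]^d$, a domain of size $\nu$, and a binary constraint for every pair of neighbouring points. Marx and Sidiropoulos [16] proved that, under ETH, for no fixed $d\ge2$ can satisfiability be decided in time $g(c)\nu^{o(c^{d-1})}$.

Fix $d$ and put $D=\lceil c^{1+1/d}\rceil$. The larger grid $[D]^d$ has $\Lambda=dD^{d-1}$ axis-parallel *lines*. We may assume that $c$ is so large that

$$8(d+1)\,c\ln\Lambda<D . \tag{5}$$

### 5.1 A Code on the Lines

Let $m=2\Lambda$, and let $\mathbb F$ be the smallest prime field with more than $Dm$ elements. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree below $cm$. For $i\in[D]$ let $\pi_i:\mathcal P\to\mathbb F^m$ evaluate the derivatives of orders $0,\dots,m-1$ at $i$. By Hermite interpolation, $(\pi_1,\dots,\pi_c)$ is a bijection onto $(\mathbb F^m)^c$. On tuples of polynomials, $\pi_i$ acts componentwise.

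**Lemma 6** *Let $r\geq1$, and let $A\subseteq\mathcal P^{r}$ have $a$ elements, where $1\le a\le\Lambda$. Then*

$$\sum_{i=1}^D\big(a-|\pi_i(A)|\big)\le 4c\,(a-1)\ln\Lambda .$$

**Proof.** Guruswami and Kopparty [12] show that a subspace $Y\subseteq\mathcal P$ of dimension $y\le m$ satisfies

$$\sum_i\dim(Y\cap\ker\pi_i)\le \frac{y(cm-1)}{m-y+1}.$$

For $y\le\Lambda$ the right side is at most $2cy$.

The bound $2c\dim Y$ extends to subspaces $Y\subseteq\mathcal P^r$ of dimension at most $\Lambda$. Indeed, let $Y_j$ consist of the $j$-th components of those elements of $Y$ whose first $j-1$ components vanish. Then $\dim Y=\sum_j\dim Y_j$ and $\dim(Y\cap\ker\pi_i)\le\sum_j\dim(Y_j\cap\ker\pi_i)$.

Thus $(D-2c)\dim Y\le\sum_i\dim\pi_i(Y)$ for all subspaces $Y$ of the span of $A$. The discrete Brascamp–Lieb inequality ([7]; see [3, Theorem 1.8]) states that the same inequality then holds for the entropies of any random vector in this span and of its images. For a uniform element of $A$ we obtain $(D-2c)\ln a\le\sum_i\ln|\pi_i(A)|$. Using $1-x\le-\ln x$, we conclude that

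$$\sum_i\big(a-|\pi_i(A)|\big)\le a\sum_i\ln\frac a{|\pi_i(A)|}\le2ca\ln a\le4c(a-1)\ln\Lambda.\qquad\square$$

Our alphabet is $\Sigma=(\mathbb F^m)^{\otimes d}\otimes\mathbb F^{r_0}$, where $r_0\ge1$ is minimal with $|\Sigma|\ge\nu$. Then $|\Sigma|\le g(c)\nu$, and we regard the domain as a subset of $\Sigma$.

For a line in direction $j$, singling out the $j$-th tensor factor identifies $\Sigma$ with $(\mathbb F^m)^r$, where $r=m^{d-1}r_0$. The *words* of this line are the $|\Sigma|^c$ sequences $(\pi_1(\psi),\dots,\pi_D(\psi))$ with $\psi\in\mathcal P^r$. A word is *allowed* if its symbols at points of $[c]^d$ belong to the domain and satisfy all constraints between these points.

Every assignment $[c]^d\to\Sigma$ extends to an assignment $[D]^d\to\Sigma$ that forms a word on every line. To see this, take $\psi\in\mathcal P^{\otimes d}\otimes\mathbb F^{r_0}$ and give the point $(i_1,\dots,i_d)$ the symbol $(\pi_{i_1}\otimes\dots\otimes\pi_{i_d}\otimes\mathrm{id})(\psi)$. Every line then carries a word. The symbols on $[c]^d$ can be prescribed freely, since a tensor product of linear bijections is a bijection.

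### 5.2 The Graph $G_{GCV}$

Introduce a *symbol node* for every pair of a point of $[D]^d$ and an element of $\Sigma$. Introduce a *word node* for every allowed word of every line, and join it to its $D$ symbol nodes by edges of capacity 1. Let $n'$ be the number of these nodes, and put

$$q=D^d+\Lambda,\qquad M=n'+4Dq,\qquad \tau=Mq-2\Lambda .$$

Join every node to a new root. Choose these capacities so that the total capacity at a symbol node is $M$ and at a word node is $M+2(D-1)$.

We describe a cut by its side $S$ not containing the root. Let $\operatorname{sc}(S)$ be the number of edges inside $S$, minus $D-1$ times the number of word nodes in $S$. Then

$$f(S)=M|S|-2\operatorname{sc}(S),\qquad -(D-1)|S|\le\operatorname{sc}(S)\le|S| .$$

Since $M>4Dq$, we have $f(S)>\tau$ for $|S|>q$ and $f(S)<\tau$ for $|S|<q$. It follows that at most

$$k=q(Dq+1)=O(D^{2d+1})=O(c^{2d+4})$$

cut values are at most $\tau$. Moreover, $f(S)=\tau$ holds exactly when $|S|=q$ and $\operatorname{sc}(S)=\Lambda$.

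**Theorem 4** *Under ETH, there is no $\varepsilon>0$ for which GCV can be solved in time $g(k)\,n^{O(k^{1/2-\varepsilon})}$.*

**Proof.** We claim that

$$\tau \text{ is a cut value of } G_{GCV}\iff\text{the grid instance is satisfiable}.$$

"$\Leftarrow$": Extend a satisfying assignment to $[D]^d$. Its $D^d$ symbol nodes and $\Lambda$ word nodes form a set $S$ with $|S|=q$ and $\operatorname{sc}(S)=\Lambda$.

"$\Rightarrow$": Let $|S|=q$ and $\operatorname{sc}(S)=\Lambda$. A word node of $S$ contributes 1 to $\operatorname{sc}(S)$ if all its symbol nodes lie in $S$, and at most 0 otherwise. So we can select $\Lambda$ word nodes of the first kind, and $S$ has at most $D^d$ symbol nodes.

Let $a_\ell$ be the number of selected words on the line $\ell$, and let $u_x$ be the number of symbol nodes of $S$ at the point $x$. Let $\delta$ be the mean of $|a_\ell-1|$ over all lines. Let $\eta$ be the mean of $|a_\ell-u_x|$ over the $D\Lambda$ incidences $x\in\ell$. We will show that both vanish.

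The mean of $a_\ell$ is 1, so $\sum_\ell(a_\ell-1)^+=\Lambda\delta/2$. Applying Lemma 6 on each line gives

$$\sum_{\ell}\sum_{x\in\ell}(a_\ell-u_x)^+\le2c\,\Lambda\delta\ln\Lambda .$$

Also $\sum_\ell\sum_{x\in\ell}(a_\ell-u_x)=D\Lambda-d\sum_xu_x\ge0$, so the negative parts sum to no more than the positive parts. Hence

$$\eta\le\frac{4c\ln\Lambda}{D}\,\delta . \tag{6}$$

Now choose independent uniform points $x,x'$, and independent uniform lines $\ell\ni x$ and $\ell'\ni x'$. Then $\ell$ and $\ell'$ are independent uniform lines, so $\delta\le\mathbb E|a_\ell-a_{\ell'}|$ by Jensen's inequality.

Walk from $x$ to $x'$ by replacing the coordinates in order, using one line in each direction. Every point of this walk is uniformly distributed. It links $\ell$ to $\ell'$ through two uniform incidences at the ends and two uniform incidences of each direction. The triangle inequality gives $\delta\le(2d+2)\eta$.

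With (5) and (6) this forces $\delta=\eta=0$. Every point thus has exactly one symbol, and every line has an allowed word agreeing with these symbols. The symbols on $[c]^d$ satisfy the instance. This proves the claim.

Suppose that an algorithm as in the theorem exists, with $\varepsilon<1/2$ without loss of generality, and fix $d\ge2/\varepsilon$. The graph $G_{GCV}$ has at most $g(c)\nu^c$ nodes. Computing its $k$ smallest values decides the grid instance in time $g(c)\nu^{O(\alpha)}$, where

$$\alpha=c\cdot c^{(2d+4)(1/2-\varepsilon)}\le c^{\,d-1-4\varepsilon}.$$

Under ETH this contradicts [16]. $\square$

## 6 The Number of Cuts of Value at Most $\lambda_k$

Let $G$ be connected with at least $k$ cut values. The *degree* of a node $x$ is $f(\{x\})$.

**Lemma 7** *Every contraction of $G$ with at least $2k$ nodes has at most $2k-2$ nodes of degree below $\lambda_k/k$, where $\lambda_k$ refers to $G$.*

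**Proof.** Suppose there are $2k-1$ such nodes, and merge all others into a root. By connectivity we can order the nodes, root last, so that every other node has a later neighbour.

Start with $A=B=\emptyset$ and process the $2k-1$ nodes in order. Add $x$ to $A$ if $w(x,A)\le w(x,B)$, and to $B$ otherwise. The value of the receiving set grows by at least $f(\{x\})-w(x,A\cup B)>0$ and by less than $\lambda_k/k$. One of the two sets receives at least $k$ nodes. This gives $k$ cut values of $G$ below $\lambda_k$, a contradiction. $\square$

**Theorem 5** *A connected undirected graph with $n\ge4k-2$ nodes and at least $k$ cut values has at most $2^{4k-3}\binom n{2k}$ cuts of value at most $\lambda_k$. The cycle with unit capacities has $\binom n{2k}$ cuts of value $\lambda_k$.*

**Proof.** As in [14], contract random edges, chosen with probability proportional to capacity, until $4k-2$ nodes remain. By Lemma 7, the total capacity at a stage with $i$ nodes is at least $(i-2k+2)\lambda_k/(2k)$. A fixed cut of value at most $\lambda_k$ therefore survives with probability at least

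$$\prod_{i=4k-1}^n\Big(1-\frac{2k}{i-2k+2}\Big)=\binom{n-2k+2}{2k}^{-1}.$$

Fewer than $2^{4k-3}$ cuts survive in any run, which gives the upper bound. In the cycle $\lambda_k=2k$, and any $2k$ edges form a cut. $\square$

**Remark 1** Theorem 3 extends to rational capacities by scaling, and to disconnected graphs by taking sums of the value sets of the components. It also covers Eulerian digraphs, whose cut values are half those of the underlying graph. The function $g$ given by our proof is doubly exponential in a polynomial of $k$, so the algorithm is of theoretical interest only. We do not know whether $g$ can be made singly exponential. Theorems 3 and 4 also leave open a factor $k^{o(1)}$ in the exponent of $n$.

## References

[1] N. Alon. Covering a hypergraph of subgraphs. *Discrete Mathematics*, 257:249–254, 2002.

[2] S. Baswana, K. Bhanja, and A. Roy. Faster algorithm for second (s,t)-mincut and breaking quadratic barrier for dual edge sensitivity for (s,t)-mincut. arXiv:2507.01366, 2025.

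[3] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. In *STOC 2026*. arXiv:2510.13775.

[4] J. Chen, X. Huang, I.A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[5] B.V. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 13:143–151, 1977.

[6] R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM Journal on Computing*, 45:1171–1229, 2016.

[7] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.

[8] Y. Cong and C. Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026.

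[9] M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlström. Randomized contractions meet lean decompositions. *ACM Transactions on Algorithms*, 17(1), 2021. arXiv:1810.06864.

[10] R.G. Downey, V. Estivill-Castro, M. Fellows, E. Prieto, and F.A. Rosamond. Cutting up is hard to do. *Electronic Notes in Theoretical Computer Science*, 78:209–222, 2003.

[11] R.E. Gomory and T.C. Hu. Multi-terminal network flows. *Journal of SIAM*, 9:551–570, 1961.

[12] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36:161–185, 2016.

[13] H.W. Hamacher, J-C. Picard, and M. Queyranne. Ranking the cuts and cut-sets of a network. *Annals of Discrete Mathematics*, 19:183–200, 1984.

[14] D.R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43:601–640, 1996.

[15] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28:129–138, 1976.

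[16] D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *SoCG 2014*, pages 67–76.

[17] R. Mizutani. Minimizing submodular functions over hierarchical families. arXiv:2601.14805, 2026.

[18] U. Pferschy and J. Schauer. The maximum flow problem with disjunctive constraints. Preprint, University of Graz.

[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[20] V.V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. In *ICALP 1992*, pages 366–377.
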